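# Chance imbalance corrects publication selection even when every trial has its own publication rule

Claude

*Autonomous unpublished manuscript*

**One-sentence summary:** The baseline imbalance printed in a randomized trial report has a known distribution before publication; weighting by its inverse density identifies the target-population effect under trial-specific publication rules, and we determine the best attainable exponent of convergence.

---

**Abstract.** To correct a meta-analysis for publication selection, one must know something about the trials before they were selected. A recent proposal takes this knowledge from an external distribution of untreated outcomes. We show that randomization already supplies it. When publication responds to an estimate that is not fully adjusted for baseline imbalance, weighting each published trial by the inverse density of its imbalance removes the selection. The publication rule may be unknown and different in every trial, true effects may have any distribution and may depend on study size, and no external anchor is needed to correct selection. In the usual normal model for trial summaries we find the exact minimax exponent. With $N$ trials, correlation $\rho$ between imbalance and sampling error, and heterogeneity $I^2$, root-$N$ correction is possible when $\rho^2(1-I^2)>1/2$ and impossible when this quantity is below $1/2$. Below the threshold the optimal rate is an explicit power of $N$. The effect also remains identified under selective reporting of outcomes, although then only logarithmic accuracy can be guaranteed.

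## Introduction

A treatment decision concerns a patient population, but the evidence for it consists of the trials that were published. Every correction for this gap rests on a restriction. Classical selection models specify the form of the publication function (*1*), and funnel methods assume that true effects are unrelated to study size (*2*). Andrews and Kasy (*3*) removed the functional form, using either that independence or systematic replications. Recent work that adds *p*-hacking assumes a step rule and normal effects (*4*). With weaker restrictions one obtains bounds (*5*).

Dan, Nakano and Hoshino (*6*) proposed a different source of information: a variable that moves with the reported effect, does not otherwise influence publication, and has a known distribution among *all* completed trials. Their variable is the control-arm mean, and its distribution comes from surveys or test norms. The argument, related to (*7*), has limits that they state. The reference must match the populations that trials actually enrolled, or selection is confounded with target mismatch. Control severity must not influence publication directly. The instrument must satisfy a completeness condition. Selective reporting within trials is left open.

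Here we show that randomized trials contain an anchor that needs no external match: the *chance imbalance* between the arms at baseline. Its distribution is fixed by the design, whatever population was enrolled and whatever the treatment does. It enters the unadjusted estimate additively, and it is routinely reported. Inverse-density weighting of the kind introduced by Lewbel (*8*) then removes publication selection without estimating any publication function.

Two questions follow: what this anchor identifies, and how accurately any method can use it. We answer both. The results are mathematical, and no data are analyzed.

# Results

## Randomization supplies an anchor with a known distribution

Write a trial's reported estimate as
$$Y=A+D,$$
where $D$ is the part explained by baseline imbalance and $A$ is the estimate adjusted for that imbalance. Before publication, $D$ is independent of $A$ and has a known density $g$. The trial is published with probability $\pi(Y)$. The function $\pi$ belongs to that trial. It may depend on the standard error, the severity of the patients, the sponsor and the journal.

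Averaging the adjusted estimates does not remove selection, because a large $A$ makes a large $Y$ more likely. Instead, fix any probability density $w$ and give each published trial the weight
$$\Omega=w(Y)/g(D).$$
Dividing by $g(D)$ makes the imbalance uniform on the line. Adding a uniform quantity to $A$ erases what $Y$ says about $A$, so a decision based on $Y$ can no longer favor large values of $A$. A weighted meta-regression of $A$ on trial characteristics is therefore consistent (Theorem 1). The external reference is needed only to name the population at which that regression is evaluated.

> **Box 1 | What chance imbalance identifies.** **Under trial-specific rules:** the mean true effect given trial characteristics, and hence the target effect $\Delta^*$. **If results in some known range are published at a common rate:** also the distribution of characteristics among completed trials, which separates selection from target mismatch. **If that rate is one:** also the fraction of trials published. **Without imbalance:** the effect is not identified, even with a perfect external reference and a complete registry (Proposition 1).

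## One share of variance determines whether root-$N$ correction is possible

The weights are large for badly imbalanced trials, and their variance can be infinite. Theorem 2 shows that this reflects a limit on every method.

Let $\rho$ be the correlation between imbalance and sampling error. For an unadjusted endpoint comparison, $\rho$ is the within-arm correlation between baseline and follow-up. Let $\omega$ be the scale of residual heterogeneity in standard-error units, so that $I^2=\omega^2/(1+\omega^2)$ (*9*). The smallest worst-case error from $N$ completed trials is $N^{-\gamma+o(1)}$, where
$$\gamma=\min\left\{\frac12,\ \frac{\operatorname{artanh}\{\nu/(1+\omega^2)\}}{\operatorname{artanh}\nu}\right\},\qquad \nu=\sqrt{1-q^2},\qquad q=\frac{\rho^2\omega^2}{1+\omega^2-\rho^2}. \tag{1}$$
The exponent equals $1/2$ exactly when $\rho^2(1-I^2)\ge1/2$, that is, when imbalance explains at least half of the residual variance of the estimates. Above this threshold the simple weights are rate-optimal. Below it, the optimal exponent is attained by explicit weights that extrapolate from smaller imbalances to larger ones.

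The lower bound needs no extreme selection. It holds when true effects are known to be normal and every publication probability lies between $1/4$ and $3/4$.

**Table 1. The minimax exponent $\gamma$, computed from (1).**

| $I^2$ | $\rho=0.3$ | $\rho=0.5$ | $\rho=0.7$ | $\rho=0.85$ |
|---|---|---|---|---|
| 0.10 | 0.28 | 0.36 | 0.47 | 0.50 |
| 0.25 | 0.22 | 0.30 | 0.40 | 0.50 |
| 0.50 | 0.15 | 0.21 | 0.29 | 0.37 |

The exponent is positive for every $\rho>0$, and it tends to $1/2$ as $\omega\to0$. Bounded heterogeneity therefore permits the rate $N^{-1/2+o(1)}$ with any nonzero correlation.

## Hidden outcomes leave the effect identified

Suppose that a trial measures several outcomes and reports the one of interest according to an arbitrary function of all its results. The other results are never seen. If the baseline imbalances of all candidate outcomes are available, the target effect is still identified (Theorem 3). The cost is severe: with a single hidden outcome, no estimator can guarantee an error of smaller order than $(\log N)^{-1/2}$.

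## Discussion

The anchor exists because the estimate that drives publication leaves some information unused. If publication responds to an estimate already adjusted for every available baseline variable, then $\rho=0$ and the anchor disappears. Adjustment practice varies across trials (*10*), so the relevant estimate must be established from each protocol.

Other unused information works in the same way. If every control arm is drawn from one reference population with known mean, the instrument of (*6*) is a chance anchor, with $\rho^2=1/2$ for arms of equal size and variance. If a study with standard error $S$ has an independent replication $Y'$ with standard error $S'$, the standardized difference $Y-Y'$ is a chance anchor with $\rho^2=S^2/(S^2+S'^2)$. Theorem 2 thus also gives the minimax exponent for replication projects under study-specific rules.

Several ingredients have precedents. Baseline imbalance has been used to appraise and adjust meta-analyses (*11*). Lewbel (*8*) weights by the inverse density of a "special regressor" to undo selection through latent thresholds, and Lemma S1 is his argument with an arbitrary rule in place of thresholds. In the normal model, imbalance yields a second estimate whose error is independent of the first, as in data fission (*12*, *13*). Once this is noticed, identification for a rule shared by trials with the same recorded characteristics also follows from the replication argument of (*3*). Khan and Tamer (*14*) showed that inverse weighting can converge slowly. Our bounds use the pairing of two-point testing with complex interpolation found in (*15*). To our knowledge, what is new is the use of randomization to identify the completed-trial effect under unrecorded trial-specific rules, its extension to hidden outcomes, and the exponent (1) with matching bounds.

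Several limitations remain. Our exclusion restriction differs from that of (*6*): severity may influence publication, but imbalance may act only through the reported estimate. Editors who penalize imbalance, or authors who choose between adjusted and unadjusted analyses, can violate it. Theorem 1(c) bounds the resulting error. Unrecorded influences on publication must not predict the true effect, except under Theorem 1(b), and estimates must be selected rather than altered. We treat the imbalance distribution as known, as meta-analysis usually treats standard errors, and do not quantify the error of that approximation. Finally, the rates are asymptotic. They do not promise a precise correction from a few dozen trials.

# Materials and Methods

## M1. Trial-level model and target estimand

The $N$ completed trials are independent copies of $(X,U,\Theta,A,D,R)$, and $Y=A+D$. Here $\Theta$ is the true effect and $R$ indicates publication. The vector $X$ holds recorded pre-treatment characteristics, such as the design standard error and baseline severity. The variable $U$ holds unrecorded characteristics. The rule $\pi(y)=\pi(y,X,U)$ is any measurable function into $[0,1]$. The analyst observes $(X,Y,D)$ when $R=1$.

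**Assumption 1 (chance imbalance).** Given $X$, the imbalance $D$ is independent of $(U,\Theta,A)$ and has a known, everywhere positive density $g(\cdot\mid X)$. Also $\mathbb E|A|<\infty$ and $\mathbb E[A\mid X,U,\Theta]=\Theta$.

**Assumption 2 (exclusion).** $\Pr(R=1\mid X,U,\Theta,A,D)=\pi(Y)$.

**Assumption 3 (unrecorded influences do not predict the effect).** $\mathbb E[\Theta\mid X,U]=\mu(X)$, where $\mu(X)=\mathbb E[\Theta\mid X]$.

Assumption 3 is automatic when the rule depends only on the result and on recorded characteristics. The estimand is $\Delta^*=\int\mu\,dP^*$ for a declared target distribution $P^*$.

To see Assumption 1 at the patient level, let outcomes equal an intercept, plus $\Theta$ if treated, plus $b^\top x$, plus a centered error independent of the baseline variables $x$. The difference in arm means is then $A+D$, with $D=b^\top(\bar x_1-\bar x_0)$ and $A$ equal to $\Theta$ plus the difference in mean errors. The errors need not be normal. For normal $x$, the imbalance is independent of the pooled baseline mean, which can therefore be included in $X$.

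The *normal model* is the following special case. Given $(X,U,\Theta)$, the sampling error $\varepsilon=(Y-\Theta)/S$ and the standardized imbalance $B$ are standard bivariate normal with known correlation $\rho$. The standard error $S$ is part of $X$, and $D=\rho SB$.

## M2. Identification

For a probability density $w(\cdot\mid X)$, put
$$\Omega=\frac{w(Y\mid X)}{g(D\mid X)},\qquad \bar\pi=\int w(y\mid X)\,\pi(y)\,dy.$$

**Theorem 1.**

**(a)** Under Assumptions 1–3, for any $w>0$ and almost every $X$ with $\Pr(R=1\mid X)>0$,
$$\mu(X)=\frac{\mathbb E[\Omega A\mid X,R=1]}{\mathbb E[\Omega\mid X,R=1]}. \tag{2}$$
Hence $\Delta^*$ is identified if $P^*$ is absolutely continuous with respect to the published law of $X$. If $\mu(X)=V^\top\beta$ for a bounded $V=V(X)$ with $\mathbb E[RVV^\top]$ nonsingular, the $\Omega$-weighted regression of $A$ on $V$ among published trials converges almost surely to $\beta$.

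**(b)** Suppose Assumption 1 holds, and that $\Pr(R=1\mid X,U,\Theta,A,D)$ equals a constant $\pi_0>0$ whenever $Y$ lies in a known interval $I(X)$ of positive length. Take $w$ supported in $I(X)$. Then the published law of $(X,A)$, reweighted in proportion to $\Omega$, is its law among completed trials, and $\Pr(R=1)=\pi_0/\mathbb E[\Omega\mid R=1]$.

**(c)** In (a), replace Assumption 2 by the condition that the publication probability lies between $\pi(Y)/\Gamma$ and $\Gamma\pi(Y)$. Then the two sides of (2) differ by at most
$$\frac{\Gamma^2-1}{2}\cdot\frac{\mathbb E[\bar\pi\,|A-\mu(X)|\mid X]}{\mathbb E[\bar\pi\mid X]}.$$

**Proposition 1.** In the normal model with $\rho=0$ and $S=1$, fix $\Delta>0$. There are two models satisfying Assumptions 2–3, both with normal effects of variance $\omega^2$ given $X$, whose functions $\mu$ differ by $\Delta$. They have the same law of $X$, the same published law and the same publication rate $2\Phi\{-\Delta/(2\sqrt{1+\omega^2})\}$.

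## M3. The minimax rate

Fix $\rho\in(0,1)$, $\omega>0$, a dimension $d$, a constant $M\ge\max(4,\sqrt d)$, and a bounded probability density $w_0$ with bounded support. Let $\mathcal P$ be the set of normal models that satisfy Assumptions 2–3 and the following conditions.

1. $\mu(X)=V^\top\beta$, where $V=V(X)\in\mathbb R^d$ has first coordinate 1, $|V|\le M$, $|\beta|\le M$ and $1/M\le S\le M$.
2. $\mathbb E\exp\{t(\Theta-\mu(X))/S\}\le M\exp(\omega^2t^2/2)$ for every real $t$.
3. $\mathbb E\big[VV^\top\int w_0(t)\pi(St)\,dt\big]$ has smallest eigenvalue at least $1/M$.

Condition 3 asks only that some results in a fixed range of test statistics be published. All nonsignificant results may be suppressed. No smoothness or monotonicity is imposed on the rules. The target is $\Delta^*=v^{*\top}\beta$, where $v^*$ is the known target mean of $V$, with first coordinate 1.

**Theorem 2.** Let $\mathcal R_N=\inf_{\hat\Delta}\sup_{\mathcal P}\mathbb E|\hat\Delta-\Delta^*|$. With $\gamma$ as in (1),
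$$\mathcal R_N=N^{-\gamma+o(1)}.$$

**(a)** The estimator (S3) attains this rate using only the published trials, $\rho$, $\omega$, $w_0$ and $M$.

**(b)** The lower bound persists if the analyst is given $N$ and the characteristics $X$ of all unpublished trials, and is told that true effects are normal with variance $\omega^2S^2$ and that $1/4\le\pi\le3/4$.

**(c)** If $2\rho^2>1+\omega^2$, then $\mathcal R_N\asymp N^{-1/2}$. The regression of $A$ on $V$ with weights $w_0(Y/S)e^{B^2/2}$ is then asymptotically normal and, after projection onto $|\beta|\le M$, attains this rate. If $2\rho^2<1+\omega^2$, then $\gamma<1/2$.

The upper bound also covers trials with different known correlations, all at least $\rho$. Adding independent normal noise to $B$ and rescaling reduces each correlation to $\rho$.

## M4. Selective outcome reporting

Now let $Y=A+D$ and $\Theta$ lie in $\mathbb R^m$, and let $R$ indicate that outcome 1 is reported. Keep Assumptions 1–2 in vector form, so that $\pi$ may depend on all $m$ estimates. Impose Assumption 3 on $\Theta_1$. The analyst observes only $(X,Y_1,D)$ when $R=1$. Write $D_{-1}$ for the other coordinates of $D$.

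**Theorem 3.**

**(a)** Suppose $\mathbb E[e^{c|A|}\mid X,U]\le M$ for some $c>0$. For a positive density $w$, put $\Omega_\ell=w(Y_1)e^{-|D_{-1}|/\ell}/g(D\mid X)$. For almost every $X$ with $\Pr(R=1\mid X)>0$,
$$\mu(X)=\lim_{\ell\to\infty}\frac{\mathbb E[\Omega_\ell A_1\mid X,R=1]}{\mathbb E[\Omega_\ell\mid X,R=1]}.$$

**(b)** Let $m=2$, with unit standard errors and independent normal pairs $(\varepsilon_j,B_j)$ of correlation $\rho\in(0,1)$. Over jointly normal effects with variances $\omega^2$ and rules with $1/4\le\pi\le3/4$, every estimator of $\mathbb E\Theta_1$ has worst-case mean absolute error at least a constant times $(\log N)^{-1/2}$.

# Supplementary Text

Below, $\phi$ is the standard normal density. The letters $C$ and $c$ denote positive constants that do not depend on $N$, on the degree $J$, or on the member of $\mathcal P$. For lower bounds we use Le Cam's two-point inequality (*16*): if two models have targets $\delta$ apart and data distributions at total variation distance $v$, every estimator has mean absolute error at least $\delta(1-v)/2$ under one of them.

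## S1. Proofs of Theorem 1 and Proposition 1

**Lemma S1.** Under Assumptions 1–2, in any dimension and for measurable $F\ge0$,
$$\mathbb E\left[\frac{R\,F(X,A,D)}{g(D\mid X)}\ \middle|\ X,U,\Theta,A\right]=\int F(X,A,y-A)\,\pi(y)\,dy.$$

*Proof.* Replace $R$ by $\pi(A+D)$ and integrate over $D$, whose conditional density is $g$. The density cancels. Substitute $y=A+D$. □

Taking $F=w(A+D\mid X)h(X,A)$ gives, for integrable $h$,
$$\mathbb E[R\,\Omega\,h(X,A)\mid X,U]=\bar\pi\,\mathbb E[h(X,A)\mid X,U]. \tag{S1}$$

**Part (a).** Assumptions 1 and 3 give $\mathbb E[A\mid X,U]=\mu(X)$. By (S1), $\mathbb E[R\Omega\{A-\mu(X)\}\mid X]=0$ and $\mathbb E[R\Omega\mid X]=\mathbb E[\bar\pi\mid X]$. The last quantity is positive wherever $\Pr(R=1\mid X)>0$. Indeed, since $w>0$, $\bar\pi=0$ forces $\pi=0$ almost everywhere, and $Y$ has a conditional density. This proves (2). It also shows that $\mathbb E[R\Omega VV^\top]$ is nonsingular. Because $\mathbb E[R\Omega(1+|A|)]\le1+\mathbb E|A|$, the strong law gives consistency.

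**Part (b).** The computation of (S1) uses the publication probability only on the support of $w$. Hence $\mathbb E[R\Omega h(X,A)]=\pi_0\,\mathbb E h(X,A)$. Taking $h=1$ gives the publication rate, and dividing gives the law of $(X,A)$.

**Part (c).** Fix $X$, and let $Q$ be the conditional law reweighted in proportion to $\pi(Y)\Omega$. The same computation gives $\mathbb E_Qh(A)=\mathbb E[\bar\pi h(A)\mid X]/\mathbb E[\bar\pi\mid X]$, so $\mathbb E_Q(A-\mu)=0$. Write the actual publication probability as $f\pi(Y)$ with $1/\Gamma\le f\le\Gamma$. The error in (2) is $\mathbb E_Q[f(A-\mu)]/\mathbb E_Qf$. Subtracting the constant $(\Gamma+\Gamma^{-1})/2$ from $f$ bounds the numerator by $\frac12(\Gamma-\Gamma^{-1})\mathbb E_Q|A-\mu|$. The denominator is at least $1/\Gamma$. □

**Proposition 1.** Given $X$, let $f_0$ and $f_1$ be the normal densities with variance $1+\omega^2$ and means $\mu(X)$ and $\mu(X)+\Delta$. In model $i$, let $Y$ have density $f_i$ and use the rule $\min(f_0,f_1)/f_i$. Both models publish the sub-density $\min(f_0,f_1)$, whose integral is the stated rate. The imbalance $B$ is independent of everything else. □

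## S2. The constants behind the exponent

Put $\sigma^2=1+\omega^2$, $s^2=1-\rho^2$ and $\bar u=\sigma^2/(\sigma^2-\rho^2)$. Then $1-q=\bar us^2$, so $0<q<1$. Define
$$\eta=\sqrt{\frac{1-q}{1+q}},\qquad z_2=\frac{1+\eta}{1-\eta},\qquad z_3=\frac{\sigma^2+\nu}{\sigma^2-\nu},\qquad z_1=\frac{z_2}{z_3},\qquad \gamma_0=\frac{\log z_3}{2\log z_2}.$$
Note that $\nu=\eta(1+q)$ and $\eta\nu=1-q$. We use two Möbius maps,
$$u(\zeta)=\frac{\bar u}{2}\left(1+\frac1\eta\cdot\frac{\zeta-1}{\zeta+1}\right),\qquad \kappa(u)=\frac{1-u}{1-s^2u}.$$

**Lemma S2.**

(i) $\gamma=\min(1/2,\gamma_0)$.

(ii) $u(z_1)=1$. The conditions $\gamma_0\le1/2$, $z_1\ge1$ and $2\rho^2\le\sigma^2$ are equivalent, and so are their strict versions.

(iii) $u$ maps $|\zeta|<1$ onto $\operatorname{Re}u<\bar u/2$. Also $\kappa(\bar u)=-1/\omega^2$, and $\kappa\circ u$ maps $|\zeta|<z_2$ onto $\operatorname{Re}\kappa>-1/\omega^2$.

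*Proof.* (i) Since $2\eta/(1+\eta^2)=\nu$, we have $\log z_2=2\operatorname{artanh}\eta=\operatorname{artanh}\nu$. Also $\log z_3=2\operatorname{artanh}(\nu/\sigma^2)$.

(ii) The subtraction formula for $\tanh$ gives
$$\frac{z_1-1}{z_1+1}=\frac{\eta-\nu/\sigma^2}{1-\eta\nu/\sigma^2}=\eta\,\frac{\omega^2-q}{\omega^2+q}=\eta\left(1-\frac{2\rho^2}{\sigma^2}\right),$$
and both claims follow.

(iii) The first claim holds because $(\zeta-1)/(\zeta+1)$ maps the unit disc onto the left half-plane. Next, $u(z_2)=\bar u$ and $\kappa(\bar u)=(1-\bar u)/q=-1/\omega^2$, while $u(-z_2)=\bar u/(1-q)=1/s^2$ is the pole of $\kappa$. The real Möbius map $\kappa\circ u$ therefore sends the circle $|\zeta|=z_2$ to the vertical line through $-1/\omega^2$. It sends the interior point $z_1$ to 0, which fixes the side. □

## S3. Proof of Theorem 2: the upper bound

**The estimator.** For complex $u$ with $\operatorname{Re}u<1/s^2$, define
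$$\Psi_0(u)=(1-s^2u)^{1/2}e^{uB^2/2},\qquad \Psi_1(u)=\rho^{-1}(1-s^2u)\,B\,\Psi_0(u).$$
Since $B\mid\varepsilon\sim N(\rho\varepsilon,s^2)$, Gaussian integration gives
$$\phi(\varepsilon)\,\mathbb E[\Psi_j(u)\mid\varepsilon]=\phi(0)\,\varepsilon^j\,e^{-\kappa(u)\varepsilon^2/2},\qquad j=0,1. \tag{S2}$$

If $2\rho^2>\sigma^2$, set $\psi_j=\Psi_j(1)$. Otherwise, let $\psi_j$ be the degree-$J$ Taylor polynomial at 0 of $\zeta\mapsto\Psi_j(u(\zeta))$, evaluated at $\zeta=z_1$. Here $J=\lfloor\log K/(2\log z_2)\rfloor$, and $K$ is the number of published trials. In both cases $\psi_j$ is a real function of $B$.

With $T=Y/S$, let $\hat\beta$ solve
$$\sum_{k}R_k\,w_0(T_k)\,V_k\left\{\psi_0(B_k)(Y_k-V_k^\top\hat\beta)-S_k\psi_1(B_k)\right\}=0. \tag{S3}$$
Set $\hat\beta=0$ if the system is singular or $K=0$. Project $\hat\beta$ onto $|\beta|\le M$, and put $\hat\Delta=v^{*\top}\hat\beta$. When $\psi_j=\Psi_j(1)$ we have $\psi_1=\rho B\psi_0$, so (S3) is the weighted regression in part (c).

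**Step 1: two moment bounds.** Let $\xi=(\Theta-\mu)/S$. Condition 2 gives $\Pr(|\xi|>x)\le2Me^{-x^2/(2\omega^2)}$. For $t$ in the support of $w_0$, put $\varepsilon_t=t-\Theta/S$, so that $|\varepsilon_t|\le|\xi|+C$. Hence, for every $\omega_1>\omega$,
$$\mathbb E\Big[(1+|\xi|)\sup_t e^{\varepsilon_t^2/(2\omega_1^2)}\Big]\le C. \tag{S4}$$
Given $(X,U,\Theta)$, the statistic $T$ has density $\phi(\varepsilon_t)$ at $t$. The function $\kappa$ decreases on $(-\infty,1/s^2)$, so $\kappa(u')>-1/\omega^2$ for real $u'<\bar u$. By (S2) and (S4),
$$\mathbb E\big[w_0(T)^2e^{u'B^2/2}\big]\le C\qquad\text{for each fixed }u'<\bar u. \tag{S5}$$

**Step 2: bias.** Suppose $2\rho^2\le\sigma^2$, and for now treat $J$ as fixed. Choose radii with $0<r_0<1\le z_1<r_1<z_2$. Cauchy's formula on $|\zeta|=r_0$ lets us exchange Taylor coefficients with the expectation in (S2). Thus
$$\phi(\varepsilon)\,\mathbb E[\psi_j\mid\varepsilon]=\phi(0)\,\varepsilon^j\{1-E_J(\varepsilon)\},$$
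where $E_J(\varepsilon)$ is the Taylor remainder at $z_1$ of $\zeta\mapsto e^{-\kappa(u(\zeta))\varepsilon^2/2}$. We used that this function equals 1 at $z_1$. By Lemma S2(iii) it is analytic on $|\zeta|<z_2$, and on $|\zeta|=r_1$ it is bounded by $e^{\varepsilon^2/(2\omega_1^2)}$ for some $\omega_1>\omega$. Cauchy's estimates give
$$|E_J(\varepsilon)|\le C(z_1/r_1)^Je^{\varepsilon^2/(2\omega_1^2)}.$$

Let $\hat Q=N^{-1}\sum_kR_kw_0(T_k)\psi_0(B_k)V_kV_k^\top$. Let $\hat m$ be $N^{-1}$ times the left side of (S3) at the true $\beta$. Before projection, $\hat\beta-\beta=\hat Q^{-1}\hat m$. Integrating over $T$, and using $St-\mu-S\varepsilon_t=\Theta-\mu$, we obtain
$$\mathbb E\hat Q=\phi(0)\,\mathbb E\Big[VV^\top\!\int w_0(t)\pi(St)\{1-E_J(\varepsilon_t)\}\,dt\Big],$$
$$\mathbb E\hat m=\phi(0)\,\mathbb E\Big[V(\Theta-\mu)\!\int w_0(t)\pi(St)\{1-E_J(\varepsilon_t)\}\,dt\Big].$$
Without $E_J$, the first expression is a matrix $Q_0$ with eigenvalues at least $\phi(0)/M$, and the second vanishes by Assumption 3. By (S4),
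$$\|\mathbb E\hat Q-Q_0\|+|\mathbb E\hat m|\le C(z_1/r_1)^J.$$

**Step 3: variance.** On $|\zeta|=r_0$, the map $u$ is bounded and its real part is bounded away from $\bar u/2$. Cauchy's estimates therefore give
$$\psi_0^2+\psi_1^2\le C(z_1/r_0)^{2J}e^{u'B^2/2}$$
for some $u'<\bar u$. Since $Y$ is bounded where $w_0(T)>0$, (S5) bounds the second moment of each summand in $\hat Q$ and $\hat m$ by $C(z_1/r_0)^{2J}$.

**Step 4: risk.** It follows that $\mathbb E\|\hat Q-Q_0\|+\mathbb E|\hat m|\le Cb_J$, where
$$b_J=(z_1/r_1)^J+N^{-1/2}(z_1/r_0)^J.$$
When $\|\hat Q-Q_0\|\le\phi(0)/(2M)$, the error of $\hat\beta$ is at most $C|\hat m|$. The complementary event has probability at most $Cb_J$, and on it the error is at most $2M$. The risk is therefore at most $Cb_J$. If $z_2^J\asymp N^{1/2}$, then
$$b_J\le Cz_3^{-J}\{(z_2/r_1)^J+r_0^{-J}\},\qquad z_3^{-J}\asymp N^{-\gamma_0}.$$
The radii $r_0$ and $r_1$ can be taken arbitrarily close to $1$ and $z_2$, so the risk is at most $N^{-\gamma_0+o(1)}$.

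It remains to allow the data-dependent $J$. Condition 3 gives $\mathbb E\int w_0(t)\pi(St)\,dt\ge M^{-3}$. Since $w_0$ is bounded with bounded support and $\Theta/S$ has uniformly small tails, $\Pr(R=1)\ge c$. So $cN/2\le K\le N$ except with exponentially small probability. On that event $J$ belongs to a fixed set of boundedly many integers, each with $z_2^J\asymp N^{1/2}$. Summing their risks proves (a) in this case.

**The case $2\rho^2>\sigma^2$.** Now $\bar u>2$. With $\psi_j=\Psi_j(1)$ there is no bias, because $\kappa(1)=0$. The second moments are bounded by (S5) with $2<u'<\bar u$. Step 4 gives risk at most $CN^{-1/2}$, and the central limit theorem applied to $\hat Q^{-1}\hat m$ gives asymptotic normality. □

## S4. Proof of Theorem 2: the lower bound

Take $S=1$. Let $V$ consist of a 1 followed by independent random signs, independent of everything else, and let $\beta$ have only an intercept. The characteristics $X$ then carry no information.

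First compare effects $N(0,\omega^2)$ and $N(N^{-1/2},\omega^2)$, both with $\pi\equiv1/2$. The Kullback–Leibler divergence between the samples is at most $1/(2\omega^2)$, so $\mathcal R_N\ge cN^{-1/2}$. It remains to prove that $\mathcal R_N\ge cN^{-\gamma'}$ for each $\gamma'>\gamma_0$ and all large $N$.

We construct a perturbation of the rules that is nearly invisible in the published record but, at every value of the reported result, has a much larger covariance with the true effect.

**Step 1: coordinates.** Let $G=N(0,\omega^2)$, and let $\mathbb E_*$ denote expectation before selection when $\Theta\sim G$. Put
$$\lambda=\omega^2/\sigma^2,\qquad z(\theta,y)=(\theta-\lambda y)/\sqrt\lambda,\qquad Z=z(\Theta,Y).$$
Then $Z$ is standard normal and independent of $Y$. Moreover $B=\rho(1-\lambda)Y-\rho\sqrt\lambda Z+s\,n$, with $n$ an independent standard normal variable. Observing $(Y,B)$ is thus equivalent to observing $(Y,Z')$, where $(Z,Z')$ is a standard bivariate normal pair independent of $Y$, with positive correlation whose square is $\rho^2\lambda/(\rho^2\lambda+s^2)=q$.

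**Step 2: the perturbation.**

**Lemma S3.** For each $J\ge1$ there is a real function $h$ such that:

(i) $|h(z)|\le CJ^{5/2}|z|$;

(ii) $\int\theta\,h(z(\theta,y))\,dG(\theta)\ge cz_3^{-J}$ for every real $y$;

(iii) $\mathbb E_*\big[\mathbb E_*\{h(Z)\mid Z'\}^2\big]\le C_rr^{-2J}$ for every $r\in(1,z_2)$.

*Proof.* For $|\zeta|<1$ define
$$H_\zeta(z)=\Big(\frac2{1+\zeta}\Big)^{3/2}z\exp\Big\{-\frac{1-\zeta}{1+\zeta}\cdot\frac{z^2}{2\nu}\Big\}=\sum_{i\ge0}h_i(z)\zeta^i,$$
and put $h(z)=z-\sum_{i<J}h_i(z)$. The exponent has nonpositive real part. On $|\zeta|=J/(J+1)$ we therefore have $|H_\zeta(z)|\le(2J+2)^{3/2}|z|$, and Cauchy's estimates give (i).

For $Z\sim N(x,v)$ and $c_v=(v-\nu)/(v+\nu)$, Gaussian integration gives
$$\mathbb EH_\zeta(Z)=x\Big(\frac{1-c_v}{1-c_v\zeta}\Big)^{3/2}\exp\Big\{-\frac{x^2}{2(\nu+v)}\cdot\frac{1-\zeta}{1-c_v\zeta}\Big\}. \tag{S6}$$
The right side is analytic on $|\zeta|<1/|c_v|$ and equals $x$ at $\zeta=1$. Exchanging coefficients and expectation by Cauchy's formula, we see that $\mathbb Eh(Z)$ is the sum of its Taylor coefficients of order $J$ and higher.

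For (ii), fix $y$. Under $G$, the variable $z(\Theta,y)$ is $N(x,\sigma^2)$ with $x=-\sqrt\lambda\,y$. For $v=\sigma^2$ we have $c_v=1/z_3\in(0,1)$, and
$$\frac{1-\zeta}{1-c_v\zeta}=1-\frac{(1-c_v)\zeta}{1-c_v\zeta}.$$
So (S6) is $x$ times the probability generating function of an integer variable $L_x$. This variable is a negative binomial variable of shape $3/2$, plus an independent compound Poisson variable with geometric jumps and intensity proportional to $x^2$. Hence $\mathbb Eh=x\Pr(L_x\ge J)$, and the probability is a smooth, nondecreasing function of $x^2$. Differentiating the normal density in its mean gives
$$\int\theta\,h\,dG=\sqrt\lambda\,\sigma^2\frac{d}{dx}\{x\Pr(L_x\ge J)\}\ \ge\ \sqrt\lambda\,\sigma^2\Pr(L_0=J)\ \ge\ \sqrt\lambda\,\sigma^2(1-c_v)^{3/2}z_3^{-J}.$$

For (iii), apply (S6) with $x=\sqrt q\,Z'$ and $v=1-q=\eta\nu$, so that $c_v=-1/z_2$. The map $(1-\zeta)/(1+\zeta/z_2)$ sends $|\zeta|<z_2$ onto the half-plane with real part greater than $-\eta/(1-\eta)$. On $|\zeta|=r$, the modulus of (S6) is therefore at most $C_r|Z'|e^{\alpha_rZ'^2}$ for some
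$$\alpha_r<\frac{q}{2\nu(1+\eta)}\cdot\frac{\eta}{1-\eta}=\frac14.$$
This bound is square integrable. Summing Cauchy's estimates over orders $i\ge J$ proves (iii). □

**Step 3: calibrating the perturbation.** Choose $r\in(1,z_2)$ with $\log z_3/(2\log r)<\gamma'$. Set
$$J=\Big\lceil\frac{\log N}{2\log r}\Big\rceil,\qquad \delta=N^{-\gamma'},\qquad L=\log N.$$
Let $\Lambda$ be the density of $N(\delta,\omega^2)$ with respect to $G$. For $|y|\le L$, define
$$a_y=\frac{\int_{-L}^L\theta\{\Lambda(\theta)-1\}\,dG}{\int_{-L}^L\theta\,h(z(\theta,y))\,dG},\qquad e_y(\theta)=\{\Lambda(\theta)-1-a_yh(z(\theta,y))\}\,\mathbf 1\{|\theta|\le L\}.$$
For $|y|>L$, set $a_y=0$ and $e_y=0$. By construction,
$$\int\theta\,e_y(\theta)\,dG(\theta)=0\qquad\text{for every }y. \tag{S7}$$

By Lemma S3(i) and the normal tail bound, truncation at $L$ changes the two integrals by less than any power of $1/N$, uniformly in $|y|\le L$. Without truncation the numerator equals $\delta$. Lemma S3(ii) then gives $|a_y|\le C\delta z_3^J\le CN^{-\alpha}$ for some $\alpha>0$. Consequently
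$$\sup_{y,\theta}|e_y(\theta)|\le C\delta L+CN^{-\alpha}L^{7/2}\le1/6$$
for large $N$.

**Step 4: two admissible models.** Model $P_0$ has $\Theta\sim N(\delta,\omega^2)$ and $\pi\equiv1/2$.

Model $P_1$ has $\Theta\sim G$, generated by Skorokhod's decomposition into centered two-point laws (*17*). Let $m_+=\int_0^\infty\theta\,dG$. Draw $U=(\theta_-,\theta_+)$, with $\theta_-<0<\theta_+$, from the law
$$m_+^{-1}(\theta_+-\theta_-)\,dG(\theta_-)\,dG(\theta_+).$$
Given $U$, draw $\Theta\in\{\theta_-,\theta_+\}$ with mean zero. Then $\Theta\sim G$ and Assumption 3 holds. Given $\Theta$, the other endpoint has law $m_+^{-1}|\theta|\,dG(\theta)$ on the opposite half-line. By (S7), the mean of $e_y$ under this law is the same on both half-lines; call it $\bar e_y$. Define
$$\pi(y,U)=\tfrac12\{1+e_y(\theta_-)+e_y(\theta_+)-\bar e_y\}.$$
This rule lies in $[1/4,3/4]$, and $\mathbb E[\pi(y,U)\mid\Theta]=\frac12\{1+e_y(\Theta)\}$. Both models belong to $\mathcal P$ and meet the restrictions in part (b). Their targets differ by $\delta$.

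**Step 5: the models cannot be distinguished.** Let $f$ be the density of $(Y,B)$ under $\mathbb E_*$. The published sub-densities are
$$p_0=\tfrac12f\,\mathbb E_*[\Lambda(\Theta)\mid Y,B],\qquad p_1=\tfrac12f\,\mathbb E_*[1+e_Y(\Theta)\mid Y,B].$$
Write $p_0-p_1=\frac12f\,\Xi$. The variable $\Lambda(\Theta)-1-e_Y(\Theta)$ equals $a_Yh(Z)$ unless $|\Theta|>L$ or $|Y|>L$. The difference between the two has second moment $o(1/N)$, by Lemma S3(i), the Cauchy–Schwarz inequality and normal tails. Lemma S3(iii) now gives
$$\mathbb E_*\Xi^2\le CN^{-2\alpha}r^{-2J}+o(1/N)=o(1/N).$$

One trial's record is either $(Y,B)$ or the fact that it was not published. Since $p_1\ge f/4$ and $\int p_1\le3/4$, the chi-squared divergence between the two laws of this record is
$$\int\frac{(p_0-p_1)^2}{p_1}+\frac{\{\int(p_0-p_1)\}^2}{1-\int p_1}\le2\,\mathbb E_*\Xi^2=o(1/N).$$
The total variation distance between the $N$-trial records thus tends to zero, and $\mathcal R_N\ge(1/2-o(1))N^{-\gamma'}$. Together with Lemma S2 and Section S3, this proves Theorem 2. □

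## S5. Proof of Theorem 3

**Part (a).** Put $\bar\pi_\ell=\int w(y_1)e^{-|y_{-1}|/\ell}\pi(y)\,dy$, which is a bounded function of $(X,U)$ for each $\ell$. Lemma S1 and the triangle inequality give
$$\mathbb E[R\Omega_\ell\mid X,U,\Theta,A]=\int w(y_1)e^{-|y_{-1}-A_{-1}|/\ell}\pi(y)\,dy=\bar\pi_\ell(1+\vartheta),$$
where $|\vartheta|\le e^{|A|/\ell}-1$. The exponential moment condition implies $\mathbb E[(1+|A_1-\mu|)\,|\vartheta|\mid X,U]\le C/\ell$ for large $\ell$. Since $\mathbb E[A_1-\mu\mid X,U]=0$,
$$\big|\mathbb E[R\Omega_\ell(A_1-\mu)\mid X]\big|\le\frac C\ell\,\mathbb E[\bar\pi_\ell\mid X],\qquad \mathbb E[R\Omega_\ell\mid X]\ge\Big(1-\frac C\ell\Big)\mathbb E[\bar\pi_\ell\mid X].$$
As in Section S1, $\mathbb E[\bar\pi_\ell\mid X]>0$ wherever $\Pr(R=1\mid X)>0$. Dividing proves the claim.

**Part (b).** Let $\Theta_2\sim N(0,\omega^2)$ and $t=c_0(\log N)^{-1/2}$. In model 0, $\Theta_1$ is an independent copy of $\Theta_2$. In model 1, $\Theta_1=\Theta_2-t\omega^2$. Both use the rule $\pi(y)=\frac12e^{ty_2}$ when $|ty_2|\le1/3$, and $\pi(y)=\frac12$ otherwise.

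The observed vector $(Y_1,B_1,B_2)$ has the same covariance matrix in both models, and $Y_2$ has the same law. Weighting a normal law by $e^{tY_2}$ shifts each mean by $t$ times its covariance with $Y_2$. This shifts $B_2$ by $t\rho$ in both models and leaves $B_1$ unchanged. It shifts $Y_1$ by 0 in model 0 and by $t\omega^2$ in model 1. Under the untruncated weight $\frac12e^{tY_2}$, the two observed measures therefore coincide.

Truncation changes each measure by at most
$$\mathbb E\big[\,|e^{tY_2}-1|\,\mathbf 1\{|tY_2|>1/3\}\big]\le Ce^{-c/t^2},$$
which is $o(1/N)$ when $c_0$ is small. The targets differ by $t\omega^2$, and the two-point inequality completes the proof. □
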